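# Dwell-Time Stabilization Is Undecidable for Two-Mode Cubic Switched Systems with a Known Control Lyapunov Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A control Lyapunov function (CLF) tells a switching controller which mode to use. It does not say whether modes can be held for a time bounded away from zero. We prove that this question is undecidable even when a CLF is given. Our plants have two modes $\dot x=A_qx-\|x\|^2x$, with rational matrices of a fixed, large size, and $\|x\|^2$ is a strict Lyapunov function for the mean of the modes. Deciding whether such a plant can be asymptotically stabilized with a positive minimum dwell time is $\Sigma^0_3$-hard. Hence no recursively enumerable family of certificates is sound and complete for either answer.

The problem remains undecidable for periodic switching, for clock-free state feedback, and for average dwell time. For the linear parts alone, deciding whether some dwell time permits a nonpositive growth exponent is $\Sigma^0_3$-complete. Our plants lie in the first degenerate case: if two polynomial modes vanish at the origin and their mean decreases $\|x\|^2$ at a rate at least $c\|x\|^p$ with $p<4$, a dwell time always exists.

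## I. Introduction

This article concerns the step from a control Lyapunov function to a switching controller that can be built. A CLF guarantees that at each state some mode makes progress. A physical switch must also keep each mode for a minimum *dwell time*, and this time cannot shrink as the state approaches the equilibrium.

Ravanbakhsh and Sankaranarayanan [1] addressed this step with *non-Zeno CLFs*. They add algebraic side conditions to the CLF inequality, prove that these conditions yield a minimum dwell time, and search for a solution within a polynomial template. Their conditions are sufficient. It is natural to ask whether better conditions, with templates of growing degree, could recognize every plant for which a dwell time is possible.

We show that no such conditions exist. The obstacle is not the search for a CLF, because all our plants have the CLF $\|x\|^2$, certified by one linear matrix inequality. They can all be stabilized by switching that becomes faster near the origin. What cannot be decided is whether this acceleration is necessary.

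Our contributions are as follows.

1. For two cubic modes in a fixed dimension, with the CLF given, stabilizability with a minimum dwell time is $\Sigma^0_3$-hard (Theorem 1).
2. For the same class, undecidability persists under the usual implementations, and achievable dwell times have no computable lower bound (Theorem 2).
3. The corresponding problem about growth exponents of two linear modes is $\Sigma^0_3$-complete (Theorem 3).

### A. Related Work

CLFs go back to Artstein [2]. Clarke, Ledyaev, Sontag and Subbotin [3] stabilize every asymptotically controllable system by sample-and-hold feedback, with a sampling period that depends on the target neighborhood. For switched linear systems this dependence disappears: a stabilizable system can be stabilized with a fixed sampling period [4]. The conditions of [1] give a uniform dwell time for a class of polynomial systems.

In discrete time, boundedness of all matrix products is undecidable [5], and so is stabilizability by switching [6]. The latter proof uses products that equal zero, which cannot arise from flows. Uniform stability of continuous-time switched linear systems under *arbitrary* switching was recently proved undecidable [7]. In these results stability or stabilizability itself is in doubt. Here stabilizability is certified in advance, and only the switching rate is in question.

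We borrow several devices. Forcing integers with trigonometric functions goes back to Richardson [8] and was applied to matrix exponentials in [9]. A rank-one restart appears in [5]. The closure properties in Lemma 2 are classical for bilinear systems [10]. Our lift is modeled on the jump description of a damped two-level quantum system [11], and our feedback uses scale-independent hysteresis [12]. The new step is to run an arithmetic test, and to restart it, with two flows whose mean remains stable.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_1,e_2$ for the basis of $\mathbb R^2$. The Kronecker sum is $A\boxplus B=A\otimes I+I\otimes B$. Its transition matrices are tensor products of those of the summands.

A set $S\subseteq\mathbb N$ is $\Sigma^0_3$ if it is defined by $\exists\forall\exists$ followed by a decidable predicate. Hardness refers to computable many-one reductions. A *bounded formula* is a formula over $(\mathbb N,+,\times,\le)$ with only bounded quantifiers. Let $\exp_h$ be the $h$-fold iterate of $t\mapsto2^t$.

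We use the following form of the Davis–Putnam–Robinson–Matiyasevich theorem. It follows from the provability of that theorem in $I\Delta_0+\exp$ [13] and Parikh's bound on witnesses; see [14].

**Fact 1.** *For every bounded formula $\varphi(\mathbf x)$ there are an integer polynomial $P$ and $h\ge1$ such that $\varphi(\mathbf x)$ holds iff $P(\mathbf x,\mathbf z)=0$ has a solution in natural numbers. In that case there is a solution with all entries at most $\exp_h(\max\mathbf x)$.*

### B. System Model

**Definition 1 (Plant and signal).** A *plant* is a pair of polynomial vector fields $f_0,f_1$ on $\mathbb R^n$ vanishing at the origin. A *signal* is a function $u:[0,\infty)\to\{0,1\}$ with finitely many switches on bounded intervals. It drives $\dot x=f_{u(t)}(x)$.

The maximal intervals on which $u$ is constant are its *segments*. The signal has *dwell time* $\tau$ if every segment has length at least $\tau$. It has *bounded rate* if, for some $K$, it switches at most $K(1+t)$ times in each $[0,t]$. This is the same as having a positive average dwell time.

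**Definition 2 (Dwell-time stabilizability).** A plant is *dwell-time stabilizable* if there is $\tau>0$ with the following property. For every $\epsilon>0$ there is $\delta>0$ such that, from each $\|x(0)\|<\delta$, some signal with dwell time $\tau$ keeps $\|x(t)\|<\epsilon$ and makes $x(t)\to0$.

A *clock-free controller* is a map $\kappa(q,x)$ from the current mode and state to the next mode. This is the controller class of [1].

### C. Problem Statement

We consider plants of the form

$$
f_q(x)=A_qx-\|x\|^2x,\qquad x^T(A_0+A_1)x\le0\ \text{ for all }x. \tag{1}
$$

For $V=\|x\|^2$, the derivatives along the two modes satisfy $\dot V_0+\dot V_1\le-4\|x\|^4$. Thus $V$ is a global CLF.

**Problem 1.** Given rational matrices $A_0,A_1$ satisfying (1), decide whether the plant is dwell-time stabilizable.

Let $y$ solve $\dot y=A_{u(t)}y$ with $y(0)=x(0)$. Differentiation shows that

$$
x(t)=\frac{y(t)}{\sqrt{1+2\int_0^t\|y\|^2}},\qquad
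\int_0^t\|x\|^2=\tfrac12\log\Big(1+2\int_0^t\|y\|^2\Big). \tag{2}
$$

In particular,

$$
\|y(t)\|\ge ce^{\lambda t}\ \text{ for all }t,\text{ with }c,\lambda>0
\quad\Longrightarrow\quad
\liminf_{t\to\infty}\frac1t\int_0^t\|x\|^2\ge\lambda . \tag{3}
$$

## III. Limits of Controller Synthesis

Every plant (1) can be stabilized with finitely many switches on bounded intervals. For $x\neq0$, leave mode $q$ when $\dot V_q\ge-\|x\|^4$. The other mode then has $\dot V_{1-q}\le-3\|x\|^4$. This gap prevents switches from accumulating away from the origin, which by (2) is never reached in finite time. A uniform dwell time, however, may be impossible.

**Example 1.** Take the linear parts

$$
B_0=\frac15\begin{pmatrix}0&-1\\-1&-1\end{pmatrix},\qquad
B_1=\frac15\begin{pmatrix}0&1\\1&-1\end{pmatrix}.
$$

Their mean is $\operatorname{diag}(0,-1/5)$, so (1) holds. By (3) and the next lemma, the plant is not dwell-time stabilizable.

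**Lemma 1.** *For every $K>0$ there are $c,\lambda>0$ such that the solution of $\dot y=B_{u(t)}y$, $y(0)=e_1$, satisfies $\|y(t)\|\ge ce^{\lambda t}$ for every signal with rate bound $K$.*

All proofs are in the Appendix.

### A. No Complete Non-Zeno Condition

**Theorem 1.** *For every $\Sigma^0_3$ set $S$ there are a dimension $n$ and an algorithm that maps each $N\in\mathbb N$ to rational $n\times n$ matrices satisfying (1), such that:*

1. *If $N\in S$, a single signal with positive dwell time, applied from time $0$, makes the origin Lyapunov stable and globally attractive.*
2. *If $N\notin S$, there is an open ray from the origin with the following property. For every $\tau>0$ there is $\lambda>0$ such that $\liminf_{t\to\infty}\frac1t\int_0^t\|x\|^2\ge\lambda$ for every initial state on the ray and every signal with dwell time $\tau$.*

*In particular, Problem 1 is $\Sigma^0_3$-hard in some fixed dimension.*

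A $\Sigma^0_3$-hard set is neither $\Sigma^0_2$ nor $\Pi^0_2$, which gives the following.

**Corollary 1.** *Neither the positive nor the negative instances of Problem 1 can be enumerated by an algorithm, even with an oracle for the halting problem.*

Consider any computable list of certificate templates, each with side conditions expressible in the first-order theory of the reals. The templates may involve polynomial, rational or piecewise polynomial functions of unbounded degree, with real coefficients. By Tarski's theorem, the plants they certify can be enumerated. If the conditions are sound, they therefore miss a dwell-time stabilizable plant of the form (1).

### B. Implementation

The signal in Theorem 1 is aperiodic. Restricting attention to simple implementations does not restore decidability.

**Theorem 2.** *There are a dimension $n$ and an algorithm that maps each Turing machine to rational $n\times n$ matrices satisfying (1), and an open ray from the origin, such that:*

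1. *Suppose the machine halts after $t_*\ge1$ steps. Then a periodic signal globally exponentially stabilizes the plant, and so does a clock-free controller with positive dwell time. No signal with dwell time $1/t_*$ drives a point of the ray to the origin.*
2. *Suppose the machine never halts. Then no signal of bounded rate drives a point of the ray to the origin.*

Thus stabilizability is undecidable for periodic signals, for clock-free controllers with a dwell time, and for signals with an average dwell time. Moreover, no positive computable function of $(A_0,A_1)$ bounds the best dwell time from below on the stabilizable instances, since it would bound halting times.

### C. Extension to Linear Systems

For $\dot y=A_{u(t)}y$, the best growth exponent with dwell time $\tau$ is

$$
\Lambda(\tau)=\sup_{y(0)\ne0}\ \inf_{u\text{ with dwell time }\tau}\ \limsup_{t\to\infty}\frac1t\log\|y(t)\|.
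$$

**Theorem 3.** *In some fixed dimension, the following problem is $\Sigma^0_3$-complete: given rational $A_0,A_1$ with $x^T(A_0+A_1)x\le0$ for all $x$, decide whether $\Lambda(\tau)\le0$ for some $\tau>0$.*

## IV. Constructing the Plants

We build a linear system with two blocks. The first grows exponentially, as in Example 1, unless the signal repeatedly writes solutions of a Diophantine equation. Larger solutions earn larger contractions. The second block grows by a bounded factor at each attempt. To avoid exponential growth in both, the signal must use larger and larger solutions. One unknown, $a$, has to be written by a pulse shorter than $1/a$, so a dwell time bounds it.

### A. Words and Functionals

A *word* $w$ is a piecewise constant function $u:[0,|w|]\to[0,1]$. It is *pure* if its values lie in $\{0,1\}$, and *balanced* if $u\equiv\frac12$. We write $q^t$ for mode $q$ held for time $t$, and concatenate words from left to right. The *height* at time $t$ is

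$$
\beta(t)=\int_0^t(1-u),
$$

and $\beta_*=\beta(|w|)$ is the final height. We need two kinds of pure words.

- A *$\tau$-word* has length at least $\tau$, and all its segments, except possibly the first and last, have length at least $\tau$.
- An *aligned word* begins and ends in mode 0. Its mode-1 segments occur at heights that are even multiples of $\pi$, and its final height is an odd multiple of $\pi$.

For any pair of matrices, put $M_u=(1-u)M_0+uM_1$.

**Definition 3 (Tame functional).** A function $\ell$ on words is *tame* if

$$
\ell(w)=c^TZ(w)\zeta ,
$$

where $Z(w)$ is the transition matrix of $M_{u(t)}$ along $w$, the data $M_0,M_1,c,\zeta$ are rational, and $\|Z(w)\|$ is bounded by a polynomial in $|w|$. These data form a *realization*. We always include a coordinate of $Z(w)\zeta$ that is identically 1.

**Lemma 2.** *The functionals $1$, $\beta_*$, $e^{-\beta_*}$, $\cos\omega\beta_*$ and $\sin\omega\beta_*$, for rational $\omega$, are tame. Tame functionals are effectively closed under rational linear combinations, products, and the integrals*

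$$
\int_0^{|w|}\ell(w|_{[0,t]})\,u(t)\,dt,\qquad \int_0^{|w|}\ell(w|_{[0,t]})\,(1-u(t))\,dt .
$$

### B. The Arithmetic Test

Fix a bounded formula $\varphi(N,a,s)$. Let $\mathcal S_N=\{(a,s):\varphi(N,a,s)\}$, and let $\mathcal S_N(\tau)$ be its subset with $a<1/\tau$.

**Lemma 3.** *There are tame functionals $\ell_N$, equal to 1 on balanced words, whose realizations are computable from $N$ and have a size independent of $N$, such that:*

1. *If $\mathcal S_N$ is empty, then $\ell_N\ge1$ on pure words. If $\mathcal S_N(\tau)$ is empty, then $\ell_N\ge1$ on $\tau$-words.*
2. *If $\mathcal S_N(\tau)$ is finite, then $\ell_N$ has a positive lower bound on $\tau$-words.*
3. *Suppose some $a$ has infinitely many $s$ with $(a,s)\in\mathcal S_N$. Then there are $\tau>0$ and arbitrarily long aligned words $v$, with a common number of segments, each of length at least $\tau$, such that*
$$
0<\ell_N(1^\sigma v\,1^{\sigma'})\le e^{-|v|}\qquad\text{for all }\sigma,\sigma'\ge0. \tag{4}
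$$

### C. Restarting the Test

Let

$$
G_0=\frac12\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad G_1=\begin{pmatrix}0&0\\0&-1\end{pmatrix}.
$$

Given a realization of $\ell$, put $b=e_1\otimes e_1\otimes\zeta$ and $\gamma=e_2\otimes e_2\otimes c$. The *lift* of $\ell$ is

$$
L_u=F_u+2u\,b\gamma^T,\qquad F_u=G_u\boxplus G_u\boxplus M_u . \tag{5}
$$

The first two tensor factors act as a gate, which mode 0 turns. When the gate is at $e_2\otimes e_2$, mode 1 multiplies the state by the value of $\ell$ and restarts the test.

**Lemma 4.** *The lift of a tame functional $\ell$ has the following properties.*

1. *If $\ell=1$ on balanced words, then $L_{1/2}$ has a simple eigenvalue $0$, and its other eigenvalues have negative real parts.*
2. *Each signal $u$ determines a random sequence $0=t_0<t_1<\cdots$, possibly finite, whose law does not depend on $\ell$. For a fixed vector $\mu$, the solution of $\dot X=L_{u(t)}X$, $X(0)=b$, satisfies*
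$$
\mu^TX(t)=\mathbb E\prod_{i\ge1:\ t_i\le t}\ell\big(u|_{[t_{i-1},t_i]}\big). \tag{6}
$$
*If $u$ has dwell time $\tau$, these words are almost surely $\tau$-words.*
3. *Let $v$ range over aligned words with a fixed number of segments for which $\ell$ satisfies (4), and put $T=|v|$. The transition matrix along the cycle*
$$
C(v)=0^\pi\,1^T\,0^\pi\,1^T\,v\,1^T
$$
*has norm at most $\operatorname{poly}(T)\,e^{-T}$.*
4. *If $\sup_w\|Z(w)\|<\infty$, then $e^{tL_0}$ and $e^{tL_1}$ are bounded for $t\ge0$.*

### D. Assembly

The second block uses the functional

$$
\ell'(w)=1+\int_0^{|w|}e^{-(|w|-t)}\sin^2\theta(t)\,dt,\qquad \theta(t)=\int_0^t(2u-1).
$$

It is realized by the coordinates $(1,\cos2\theta,\sin2\theta,\ell'-1)$, with uniformly bounded transition matrices. It equals 1 on balanced words. The last $\tau$ time units of a $\tau$-word contain an interval of length $\tau/2$ on which $\dot\theta$ is constantly $1$ or $-1$. Hence

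$$
\ell'\ge1+c(\tau)\ \text{ on }\tau\text{-words, for some }c(\tau)>0. \tag{7}
$$

Let $L$ and $L'$ be the lifts of $\ell_N$ and $\ell'$. Theorems 1 and 3 use

$$
\hat A_q=\operatorname{diag}\big(L_q\boxplus B_q,\ L'_q\big). \tag{8}
$$

Theorem 2 uses the first block alone. A rational embedding, given in the Appendix, then enforces the inequality in (1).

## V. Evaluation of the Hypotheses

Neither the degree of the modes nor the order of the decrease in (1) can be lowered while $\|x\|^2$ remains a global strict Lyapunov function for the mean.

**Proposition 1.** *A plant is dwell-time stabilizable if either of the following holds:*

1. *$x^T(f_0+f_1)(x)\le-c\|x\|^p$ near the origin, with $c>0$ and $p<4$.*
2. *Both modes have degree at most 2, and $x^T(f_0+f_1)(x)<0$ for all $x\ne0$.*

So the answer is always positive below order four, and is $\Sigma^0_3$-hard at order four.

The proposition also marks the scope of our results. The instances are critical: replacing each $A_q$ by $A_q-\epsilon I$ makes them dwell-time stabilizable. Our results do not obstruct stabilization to a prescribed neighborhood of the origin, with a dwell time that depends on that neighborhood. The dimension is large, and we have not estimated it. Finally, we prove only hardness for Problem 1. The matching upper bound is proved for the linear problem of Theorem 3.

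## VI. Conclusion

Knowing a CLF does not make it decidable whether a switched plant can be stabilized at a bounded switching rate. This holds for two linear modes with a common cubic damping term and a stable mean. Every effective extension of the non-Zeno conditions of [1] is therefore incomplete. It remains open whether the problem is decidable in low dimensions, and where exactly Problem 1 lies in the arithmetical hierarchy.

## Appendix: Proofs

### Proof of Lemma 1

Put $\Delta=y_1^2-y_2^2$. In both modes $\dot\Delta=\frac25y_2^2$. Hence $\Delta\ge1$, and $\rho=y_2/y_1$ stays in $(-1,1)$. We have

$$
\frac{d}{dt}\log\Delta\ge\tfrac25\rho^2,\qquad \dot\rho=\tfrac15\big(\pm(1-\rho^2)-\rho\big).
$$

For either sign, $[-1,1]$ is forward invariant and $\rho\equiv0$ is not a solution. By compactness, $\int\rho^2\ge c_K>0$ over any interval of length $1/(2K)$ without an interior switch. The interval $[0,t]$ contains at least $Kt-K-1$ such intervals with disjoint interiors. So $\Delta$ grows exponentially, and $\|y\|^2\ge\Delta$. ∎

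### Proof of Lemma 2

The listed functionals are realized with $M_1=0$ and with $M_0$ zero, nilpotent, $-1$, or a rotation generator. Direct sums realize linear combinations, and Kronecker sums realize products. For an integral, append a coordinate whose derivative is $u$ or $1-u$ times the output. Each operation preserves rationality and polynomial bounds. ∎

### Proof of Lemma 3

**The equation.** Apply Fact 1 to $\varphi$ and put $r=h+3$. Name the unknowns $z_1,\dots,z_k$, where $z_2=a$, $z_3=s$, and the witnesses are $z_{r+1},\dots,z_k$. The unknowns $z_1$ and $z_4,\dots,z_r$ do not occur in $P$. Every solution of $P(N,z)=0$ has $(z_2,z_3)\in\mathcal S_N$. Conversely, if $(a,s)\in\mathcal S_N$ and $s\ge\max(N,a)$, there is a solution with

$$
z_1=0,\quad z_2=a,\quad z_3=s,\quad z_{j+1}=2^{z_j}\ (3\le j<r),\quad z_j\le z_r\ \text{ for all }j. \tag{9}
$$

We encode $z_j$ by the height $2^j\pi(2z_j+1)$. Let $d\ge1$ bound the degree of $P$, and define the rational polynomial

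$$
\hat P(\xi)=\xi_1^d\,P\Big(N,\big(\tfrac{\xi_j}{2^j\xi_1}-\tfrac12\big)_{j\le k}\Big).
$$

If $\xi$ encodes $z$ and $z_1=0$, then $\hat P(\xi)=(2\pi)^dP(N,z)$.

**The functional.** For $1\le j\le2k$ let

$$
p_j(\beta)=\sin^2\frac{\beta}{2^{j+1}}\ \prod_{i=1}^j\cos^2\frac{\beta}{2^i}.
$$

For $m\in\mathbb N$, the value $p_j(m\pi)$ is 1 if $m$ is $2^j$ times an odd number, and 0 otherwise. Along a word, define measures

$$
d\nu_j=p_j(\beta(t))\,u(t)\,dt\quad(j\ne2),\qquad d\nu_2=\beta(t)\,p_2(\beta(t))\,u(t)\,dt,
$$

with total masses $m_j\ge0$. Put

$$
\begin{aligned}
H(\xi)={}&\hat P(\xi)^2+\sum_{j=1}^k\cos^2\frac{\xi_j}{2^{j+1}}+\cos^2\frac{\beta_*}2+(\xi_1+m_{k+1}-8)^2\\
&+\sum_{j=3}^{r-1}\big(\xi_{j+1}e^{-\xi_j}+m_{k+j}-2\big)^2+\big(\beta_*e^{-\xi_r}+m_{k+r}-2\big)^2 .
\end{aligned}
$$

From the coefficients of $\hat P$, compute $K_N$ such that

$$
|\hat P(\xi)-\hat P(\xi')|\le K_N(1+\beta_*)^d\eta
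$$

whenever $\xi\in[0,\beta_*]^k$ and $\max_j|\xi_j-\xi_j'|\le2^k\pi\eta\le1$. Choose a rational $\varepsilon>0$ with $2^k\pi\varepsilon<\frac12$ and $(1+K_N)\varepsilon<1$. Define

$$
\Pi=e^{-3\beta_*}+8\sum_{j=1}^k(m_j-1)^2+\frac{2^{k+1}(1+\beta_*)^{2d}}{\varepsilon^2}\int H\big(\beta(t_1),\dots,\beta(t_k)\big)\,d\nu_1(t_1)\cdots d\nu_k(t_k),
$$

$$
D=\int_0^{|w|}p_{k+2}(\beta(t))\,(2u(t)-1)\,dt,\qquad \ell_N=(1-D^2)^2+D^2\,\Pi .
$$

After expanding $H$, the multiple integral splits into products of single integrals. By Lemma 2, $\ell_N$ is a linear combination of a fixed finite list of tame functionals, with rational coefficients computable from $N$. On balanced words $D=0$, so $\ell_N=1$. We also have

$$
\Pi\ge2\ \Longrightarrow\ \ell_N\ge1,\qquad\text{and always}\qquad \ell_N\ge\min(\tfrac14,\tfrac12\Pi). \tag{10}
$$

**Parts 1 and 2.** Let $w$ be a pure word with $\Pi<2$. Then $\frac12<m_j<\frac32$ for $j\le k$, so the product measure has mass greater than $2^{-k}$. Hence there are times $t_j$ in mode-1 segments whose heights $\xi_j=\beta(t_j)$ satisfy

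$$
H(\xi)<\eta^2,\qquad \eta=\varepsilon(1+\beta_*)^{-d}.
$$

The cosine terms put each $\xi_j$ within $2^j\pi\eta<\frac12$ of a point $\xi_j^*=2^j\pi(2z_j+1)$ with $z_j\in\mathbb N$. Since $\xi_1<9$, we have $z_1=0$. Therefore

$$
(2\pi)^d|P(N,z)|=|\hat P(\xi^*)|\le(1+K_N)\varepsilon<1 .
$$

So the integer $P(N,z)$ is zero, and $(z_2,z_3)\in\mathcal S_N$. The last terms of $H$ give $\xi_{j+1}\le3e^{\xi_j}$ for $3\le j<r$, and $\beta_*\le3e^{\xi_r}$. Thus $\beta_*$ is bounded in terms of $z_3$.

Now suppose that $w$ is also a $\tau$-word. The height $\xi_2$ is within $\frac12$ of a positive even multiple of $\pi$, while $\beta_*$ is within $\frac12$ of an odd multiple. So $\xi_2\notin\{0,\beta_*\}$, and the segment containing $t_2$ is neither first nor last. Its length is therefore at least $\tau$. Since $p_2$ is 1-Lipschitz, $p_2(\xi_2)\ge\frac12$. Thus

$$
\tfrac32>m_2\ge\tfrac12\tau\xi_2 .
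$$

As $\xi_2>3z_2$, we get $z_2<1/\tau$, so $(z_2,z_3)\in\mathcal S_N(\tau)$.

Part 1 now follows from (10). If $\mathcal S_N(\tau)$ is finite, then $\beta_*$ is bounded on the $\tau$-words with $\Pi<2$. Since $\Pi\ge e^{-3\beta_*}$, part 2 also follows from (10).

**Part 3.** Fix $a$, and take a solution (9) with $s$ large. Put

$$
\xi_j=2^j\pi(2z_j+1)\ \ (j\le k),\qquad \xi_j=2^j\pi\ \ (k<j\le2k),\qquad \beta_*=\pi(2^{z_r+1}+1).
$$

The $\xi_j$ are distinct even multiples of $\pi$. For large $s$ they are below $\beta_*$, and the products $\xi_{j+1}e^{-\xi_j}$ and $\beta_*e^{-\xi_r}$ that occur in $H$ are at most 1.

Let $v$ climb in mode 0 from height $0$ to $\beta_*$, pausing in mode 1 at each $\xi_j$ for a time $d_j$. Take

$$
d_2=1/\xi_2,\qquad d_{k+1}=8-2\pi,\qquad d_{k+2}=1+\int_0^{\beta_*}p_{k+2}.
$$

Choose $d_{k+3},\dots,d_{k+r}\in[1,2]$ so that, with $m_{k+j}=d_{k+j}$, the last terms of $H$ vanish. All other pauses have length 1.

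The word $v$ is aligned and has $4k+1$ segments. Each has length at least $\tau=1/\xi_2$, which depends only on $a$. For large $s$ we have $\beta_*\le|v|\le3\beta_*$.

Every $p_j$ vanishes at heights $0$ and $\beta_*$. So along $1^\sigma v1^{\sigma'}$, the measure $\nu_j$ is concentrated on the pause at $\xi_j$. We obtain $m_j=1$ for $j\le k$, and $m_j=d_j$ for $j>k$. Hence $H(\xi_1,\dots,\xi_k)=0$ and $D=1$, and so $\ell_N=e^{-3\beta_*}\le e^{-|v|}$. ∎

### Proof of Lemma 4

Let $\psi(t,s)$ solve $\partial_t\psi=G_{u(t)}\psi$ with $\psi(s,s)=e_1$. Put

$$
g(t,s)=2u(t)\,\psi_2(t,s)^2=-\partial_t\|\psi(t,s)\|^2 .
$$

If $U(t,s)$ is the transition matrix of $F_{u(t)}$, then

$$
U(t,s)b=\psi\otimes\psi\otimes Z(u|_{[s,t]})\zeta,\qquad
2u(t)\,\gamma^TU(t,s)b=g(t,s)\,\ell(u|_{[s,t]}). \tag{11}
$$

**Part 1.** The matrix $G_{1/2}$ has the double eigenvalue $-\frac14$, and $Z$ grows polynomially. So $F_{1/2}$ is Hurwitz. For $u\equiv\frac12$ we have $g(t,0)=t^2e^{-t/2}/16$, whose Laplace transform is $(1+2z)^{-3}$. By (11) and the determinant formula for a rank-one update,

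$$
\det(zI-L_{1/2})=\det(zI-F_{1/2})\,\big(1-(1+2z)^{-3}\big),\qquad \operatorname{Re}z\ge0 .
$$

The only zero in this half-plane is a simple zero at $z=0$.

**Part 2.** Given $t_{i-1}=s$, let $t_i$ have density $g(\cdot,s)$, and let the sequence stop with the remaining probability. The probability of no further point up to time $t$ is $\|\psi(t,s)\|^2$. Since $g\le2$, bounded intervals contain finitely many points almost surely.

Let $o$ select the constant coordinate of the realization, and put $\mu=(e_1\otimes e_1+e_2\otimes e_2)\otimes o$. Iterating variation of constants in (5) and using (11) gives

$$
\mu^TX(t)=\sum_{m\ge0}\int_{0<t_1<\dots<t_m<t}\|\psi(t,t_m)\|^2\prod_{i=1}^m g(t_i,t_{i-1})\,\ell(u|_{[t_{i-1},t_i]})\,dt_1\cdots dt_m .
$$

This is (6). Almost surely, each $t_i$ with $i\ge1$ is interior to a mode-1 segment and has $\psi_2(t_i,t_{i-1})\ne0$. Mode 1 fixes $e_1$, so $[t_{i-1},t_i]$ contains a whole mode-0 segment of the signal. If the signal has dwell time $\tau$, its restriction to this interval is thus a $\tau$-word.

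**Part 4.** Since $\gamma^Te^{tF_1}b=0$, we have exactly

$$
e^{tL_0}=e^{tF_0},\qquad e^{tL_1}=e^{tF_1}+2\int_0^te^{(t-\sigma)F_1}\,b\,\gamma^Te^{\sigma F_1}\,d\sigma . \tag{12}
$$

Moreover, $\|e^{tF_q}\|\le\|Z(q^t)\|$ and $\|\gamma^Te^{\sigma F_1}\|\le e^{-2\sigma}\|c\|\,\|Z(1^\sigma)\|$. This proves part 4. For any tame functional, it also shows that $\|e^{tL_q}\|$ grows at most polynomially.

**Part 3.** Call a vector *negligible* if its norm is at most $\operatorname{poly}(T)e^{-T}$. The cycle has a fixed number of segments, so negligible vectors remain negligible. We follow an arbitrary unit vector through the cycle, discarding negligible terms.

After $0^\pi1^T$, formula (12) puts the state in the subspace $e_1\otimes e_1\otimes(\cdot)$. The next segment $0^\pi$ turns it into $e_2\otimes e_2\otimes(\cdot)$. On this subspace $e^{TF_1}$ is negligible. So after the second $1^T$ the state is

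$$
\int_0^T\omega(\sigma)\ e_1\otimes e_1\otimes Z(1^\sigma)\zeta\ d\sigma,\qquad |\omega|\le\operatorname{poly}(T).
$$

Because $v$ is aligned, the gate is at $e_1\otimes e_1$ during each of its mode-1 segments, and the rank-one term in (5) does nothing. At the end of $v$ the state is

$$
\int_0^T\omega(\sigma)\ e_2\otimes e_2\otimes Z(1^\sigma v)\zeta\ d\sigma .
$$

By (12), the final segment turns this into

$$
2\int_0^T\!\!\int_0^T\omega(\sigma)\,e^{-2\sigma'}\,\ell(1^\sigma v1^{\sigma'})\,e^{(T-\sigma')F_1}b\ d\sigma\,d\sigma',
$$

which is negligible by (4). ∎

### Proof of Theorem 1

**The formula.** The indices of infinite recursively enumerable sets form a $\Pi^0_2$-complete set. So there is a recursively enumerable relation $W$ such that $N\in S$ iff, for some $a$, infinitely many $j$ satisfy $W(N,a,j)$.

Write $W(N,a,j)$ as $\exists t\,\varphi_0(N,a,j,t)$ with $\varphi_0$ bounded. Let $\varphi(N,a,s)$ say that $s$ is the Cantor code of a pair $(j,t)$ in which $t$ is the least witness for $j$. This formula is bounded. If $N\in S$, Lemma 3(3) applies. If $N\notin S$, every $\mathcal S_N(\tau)$ is finite.

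**Enforcing (1).** Take the matrices (8), of size $\hat n$, and let $\bar A$ be their mean. By Lemma 4(1), $0$ is a semisimple eigenvalue of $\bar A$, and all other eigenvalues have negative real parts. Split the space into the kernel and range of $\bar A$, and solve a Lyapunov equation on the range. This gives a rational $Q\succ0$ with $\bar A^TQ+Q\bar A\preceq0$.

An $LDL^T$ factorization and the four-square theorem give a rational $4\hat n\times\hat n$ matrix $R$ with $R^TR=Q$. Put

$$
R^+=Q^{-1}R^T,\qquad A_q=R\hat A_qR^+-(I-RR^+).
$$

These matrices satisfy (1). They are simultaneously similar to $\operatorname{diag}(\hat A_q,-I)$. We work in the latter coordinates, which changes norms by constant factors, and we count $-I$ as part of the first block.

**Case $N\notin S$.** Start from $(b\otimes e_1,\ b')$, where $b'$ is the restart vector of $L'$. Let the signal have dwell time $\tau$. By Lemma 3(2) and (7), there is $p=p(\tau)>0$ with

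$$
\ell_N\cdot(\ell')^p\ge1\quad\text{on }\tau\text{-words}.
$$

Let $Y$ and $Y'$ be the random products in (6) for the two lifts. They are positive and use the same random times, so $Y(Y')^p\ge1$ almost surely. Hölder's inequality gives $(\mathbb EY)(\mathbb EY')^p\ge1$. Hence the lifted states satisfy

$$
\|X(t)\|\,\|X'(t)\|^p\ge c>0 .
$$

The state of the first block is the tensor product of $X(t)$ with the solution in Lemma 1. Therefore $\|y(t)\|^{1+p}\ge c'e^{\lambda t}$, with $c',\lambda>0$ independent of the signal. Scaling the initial state changes only $c'$. Now (3) proves part 2.

**Case $N\in S$.** Take the words $v$ of Lemma 3(3). The cycle $C(v)$ has length $4T+2\pi$, and $\|e^{tB_q}\|\le e^{t/5}$. By Lemma 4(3), the transition matrix of the first block along $C(v)$ has norm at most $\operatorname{poly}(T)e^{-T/5}$.

Choose cycles $C_1,C_2,\dots$ whose lengths tend to infinity and for which this norm is at most $\frac12$. Let $K_i$ bound the first block's transition matrices along all prefixes of $C_i$. Form a signal by repeating each $C_i$ in turn $n_i\ge1$ times, where $2^{-n_i}K_{i+1}\le1/i$. This signal has a positive dwell time, and the transition matrix $\Phi_1(t)$ of the first block tends to zero.

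Let $y_2$ be the state of the second block, from any initial value. Fix $J>0$. For large $t$, the window $[t-J,t]$ meets at most two cycles. The number of segments in it is then bounded independently of $J$. By Lemma 4(4), there is $C$, independent of $J$, such that $\|y_2(t)\|\le C\|y_2(s)\|$ throughout the window. Thus

$$
\|y_2(t)\|^2\le\frac{C^2}{J}\int_0^t\|y_2\|^2 .
$$

By (2), for all $t$ beyond a threshold that depends on $J$ but not on $x(0)$,

$$
\|x(t)\|^2\le C'\big(\|\Phi_1(t)\|^2\|x(0)\|^2+1/J\big).
$$

So $x(t)\to0$ uniformly for $x(0)$ in bounded sets. On any bounded time interval, $\|x(t)\|\le\|y(t)\|$ is at most a constant times $\|x(0)\|$. Together these two facts give Lyapunov stability. ∎

### Proof of Theorem 2

Write "machine $N$ halts within $t$ steps" as $\exists t'\,\varphi_0(N,t,t')$ with $\varphi_0$ bounded. Let $\varphi(N,a,s)$ be $\exists t,t'\le a\ \varphi_0(N,t,t')$, which does not involve $s$. Take $\hat A_q=L_q\boxplus B_q$, enforce (1) as above, and use the ray corresponding to $b\otimes e_1$.

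**Lower bounds.** If the machine never halts, $\mathcal S_N$ is empty. Lemma 3(1) and (6) give $\mu^TX(t)\ge1$ for every signal. Lemma 1 and (3) then prove part 2. If the machine halts after $t_*$ steps, $\mathcal S_N(1/t_*)$ is empty, and the same argument excludes dwell time $1/t_*$.

**Periodic signal.** If the machine halts, Lemma 3(3) applies. As in the previous proof, some cycle has a transition matrix of norm at most $\frac12$. Repeating it makes $y$ decay exponentially, and $\|x\|\le\|y\|$.

**Clock-free controller.** Let this cycle have segments $[s_i,s_{i+1}]$ for $0\le i<m$. Their modes alternate cyclically. Let $\Phi(s)$ be its transition matrix at time $s$. Choose $0<\vartheta<1$ and $\lambda>0$ with $\vartheta^me^{-\lambda s_m}\ge\frac12$, and define norms

$$
\|y\|_{i,s}=\vartheta^ie^{-\lambda s}\|\Phi(s)^{-1}y\|,\qquad s\in[s_i,s_{i+1}].
$$

The norm at the start of each segment is at most $\vartheta$ times the norm at the end of the preceding segment. This also holds from the last segment to the first, since $\|\Phi(s_m)\|\le\frac12$.

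Let $V_q(y)$ be the minimum of these norms over all segments with mode $q$ and all $s$ in them. It is Lipschitz, homogeneous, and comparable to $\|y\|$. For $y\ne0$, leave mode $q$ exactly when

$$
V_{1-q}(y)\le\vartheta V_q(y).
$$

When this inequality fails, the minimum defining $V_q$ is not attained at the right end of a segment. Advancing the minimizing $s$ shows that $V_q(e^{tA_q}y)\le e^{-\lambda t}V_q(y)$ for small $t>0$. So the active function decays exponentially between switches, and it decreases at switches.

Between consecutive switches, $\log(V_0/V_1)$ changes by at least $2\log(1/\vartheta)$. If the initial mode minimizes $V_q$, it changes by at least $\log(1/\vartheta)$ before the first switch. This function is uniformly Lipschitz in time along both flows, which gives a positive dwell time.

The rule depends only on the direction of the state. By (2), it produces the same signal when applied to $x$. ∎

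### Proof of Theorem 3

For hardness, use the matrices of Theorem 1. If $N\notin S$, we showed that $\Lambda(\tau)>0$ for every $\tau$. If $N\in S$, the constructed signal makes the first block decay and has $o(t)$ segments in $[0,t]$. By Lemma 4(4), the second block grows at most like $e^{o(t)}$. So $\Lambda(\tau)\le0$ for the dwell time of that signal.

For membership, fix a rational $\tau>0$. We claim that $\Lambda(\tau)\le0$ iff, for every rational $\epsilon>0$, there is a finite set of pure words with rational segment lengths at least $\tau$ whose transition matrices satisfy

$$
\max_{\|y\|=1}\ \min_w\ e^{-\epsilon|w|}\|\Phi(w)y\|<1. \tag{13}
$$

Given (13), concatenating such words yields a growth exponent of at most $\epsilon$.

Conversely, suppose $\Lambda(\tau)\le0$. Each unit vector has a signal with $\|y(t)\|<e^{\epsilon t}$ for all large $t$. Truncate it at a large time at which the current segment has lasted at least $\tau$. Round the segment lengths slightly upward to rationals. The strict inequality persists on a neighborhood of the unit vector, and compactness gives (13).

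The left side of (13) is a computable real, so the inequality is semidecidable. Since $\Lambda$ is nondecreasing, rational values of $\tau$ suffice. The problem therefore has the form $\exists\tau\,\forall\epsilon\,\exists$, and is $\Sigma^0_3$. ∎

### Proof of Proposition 1

Write $x^T(f_0+f_1)=h_2+h_3+O(\|x\|^4)$, with $h_i$ homogeneous of degree $i$. In both cases $h_2\le0$.

Suppose $h_2(\xi)=0$ for some $\xi\ne0$. Nonpositivity along $\pm\xi$ forces $h_3(\xi)=0$. In case 1 the expression is then $O(t^4)$ along $t\xi$, contradicting $p<4$. In case 2 it vanishes along $t\xi$, again a contradiction. So $h_2$ is negative definite.

Let $J_q=Df_q(0)$. Holding each mode for time $\tau$ gives a period map whose derivative at the origin is

$$
e^{\tau J_1}e^{\tau J_0}=I+\tau(J_0+J_1)+O(\tau^2).
$$

For small $\tau$ this matrix has norm less than 1. The periodic signal therefore stabilizes the origin locally and exponentially. ∎
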